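# A Context-Free Language That Is Easy to Recognize and Hard to Parse with Every Grammar

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a context-free language that lies in uniform $\mathrm{AC}^0$ and is recognizable in linear time, but has no easy grammar. Every context-free language reduces, by a homomorphism and finitely many fixed contexts, to the nonterminals of any grammar for it. Finding a single derivation tree of a given sentence is LOGCFL-hard under nonuniform reductions, even if multiple context-free grammars are allowed. In particular, any method that expresses nonterminals through membership queries, as distributional learning does, can cover all context-free languages only if the method itself has the power of general context-free recognition.

**Keywords:** Context-free grammars · Membership queries · Distributional learning · Parsing complexity · LOGCFL

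## 1 Introduction

This paper is about how much a context-free language reveals about its grammars. The question comes from learning with positive data and membership queries. The learners of [20,11,12,13] represent a nonterminal by a reduction to the target language: they decide whether a string belongs to the nonterminal by asking whether certain related strings are sentences. Successively stronger reductions have made successively larger classes learnable.

For a regular language $L$, one query suffices, since the nonterminals can be taken to be left quotients of $L$. For a context-free grammar $G$ generating $L$, the set $L_G(B)$ derived from a useful nonterminal $B$ is contained in a *quotient* $u\backslash L/v=\{\,x\mid uxv\in L\,\}$. Kanazawa [10] raises the question whether anything more can be said in general. Kanazawa and Yoshinaka [13] give a language for which Boolean and regular operations on quotients are not enough. This leaves open the possibility that better operations would do, or at least that every context-free language has *some* grammar whose nonterminals are about as easy as the language.

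We show that neither is the case. There is a context-free language $L$ with the following properties.

(i) $L$ belongs to uniform $\mathrm{AC}^0$ and is recognizable in linear time.

(ii) For every context-free grammar $G$ for $L$ and every context-free language $K$, there are a homomorphism $h$ and finitely many triples $(u,B,v)$ such that a nonempty string $x$ is in $K$ if and only if $u\,h(x)\,v\in L_G(B)$ for one of the triples.

(iii) For every context-free or multiple context-free grammar for $L$, finding a derivation tree of a given sentence is LOGCFL-hard under nonuniform $\mathrm{AC}^0$ reductions.

Property (ii) also holds for every *sound pre-fixed point* of $G$, the kind of approximation to the sets $L_G(B)$ that the learners work with. None of (i)–(iii) depends on an unproved assumption.

Earlier comparisons of parsing and recognition have a different form. Ruzzo [18] showed that general context-free parsing costs at most a logarithmic factor more time than general recognition. The lower bounds of Greibach [8], Lee [15], and Abboud, Backurs and Vassilevska Williams [1] concern a grammar chosen to be hard, or a language that is already hard to recognize. Borodin and Demers [5] obtained, conditionally, easy sets of formulas whose satisfying assignments are hard to find, but there too the kind of witness is fixed in advance. In (ii) and (iii), the language is easy and the grammar is arbitrary. As far as we know, these are the first results of this kind. They are a counterpart in complexity theory to Parikh's inherent ambiguity [17].

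We begin with the regular case, to see what is lost in the passage to context-free languages (Section 3).

## 2 Regular Languages

Let $L$ be a nonempty regular language, and let $G$ be the right-linear grammar whose nonterminals are the nonempty left quotients of $L$. Fix a finite set $E$ containing a string from the symmetric difference of any two distinct left quotients. In the derivation of a sentence, the nonterminal reached after a prefix $u$ is determined by the answers to the queries "$ue\in L$?" for $e\in E$. So $G$ has the following properties.

(a) Each set $L_G(B)$ is a quotient of $L$.

(b) Each set $L_G(B)$ is no harder to recognize than $L$.

(c) The derivation tree of a sentence can be computed in constant depth from one round of membership queries.

In particular, if $L$ is in $\mathrm{AC}^0$, so are the nonterminals and the parser of $G$. It matters here that we are free to choose the grammar.

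*Example 1.* Take a grammar for any context-free language $H\subseteq\Sigma^*$, with start symbol $A$. Add a new start symbol $S$ with productions $S\to A$, $S\to\varepsilon$, and $S\to aS$ $(a\in\Sigma)$. The result generates $\Sigma^*$ and has a nonterminal as hard as $H$. Of course, that nonterminal can be deleted.

Our task is to hide $H$ in an easy language in such a way that no change of grammar removes it.

## 3 Context-Free Languages

We recall the definitions of [10]. Let $G=(N,\Sigma,P,S)$ be a context-free grammar. A family $(X_B)_{B\in N}$ of subsets of $\Sigma^*$ is a *sound pre-fixed point* (SPP) of $G$ if $X_S\subseteq L(G)$ and

$$w_0X_{B_1}w_1\cdots X_{B_n}w_n\subseteq X_A$$

for each production $A\to w_0B_1w_1\cdots B_nw_n$. The least SPP is $(L_G(B))_{B\in N}$. Given a set $\Gamma$ of operations on languages, $G$ has the *$\Gamma$-closure property* if all components of some SPP can be built from quotients of $L(G)$ by operations in $\Gamma$.

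Call an operation $o$ *local* if the truth of $x\in o(Y_1,\dots,Y_r)$ is determined by $x$ and by which substrings of $x$ belong to which $Y_i$. This abstracts property $(*)$ of [10]. The Boolean and regular operations are local. We do not require local operations to be computable.

Time is measured on a random access machine with logarithmic word size. Uniform $\mathrm{AC}^0$ consists of the languages definable in first-order logic with $<$, $+$, and $\times$ on positions. LOGCFL consists of the languages logspace reducible to a context-free language. We use the following known facts.

(F1) On a string $w$, first-order formulas with $<,+,\times$ can quantify over sets of numbers below $\log_2|w|$. They can also count the positions satisfying a given formula, provided there are $O(\log|w|)$ of them [3,6].

(F2) There is a context-free language $H_0$ such that for every context-free language $K$, some homomorphism $h$ satisfies $K-\{\varepsilon\}=h^{-1}(H_0)$ [8].

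(F3) LOGCFL is closed under complement [4].

(F4) There is a context-free language $Z\subseteq\{0,1\}^*$ that is complete for LOGCFL under projections. That is, for each $Z'\subseteq\{0,1\}^*$ in LOGCFL, there are maps $\pi_n\colon\{0,1\}^n\to\{0,1\}^{\ell(n)}$ $(n\ge2)$ with $z\in Z'\iff\pi_n(z)\in Z$. Each output bit of $\pi_n$ is a constant, an input bit, or a negated input bit, and a description of $\pi_n$ can be printed in space $O(\log n)$. This is [14, Corollary 4.3], with letters coded by binary strings of equal length.

### 3.1 Examples

The first example is the language we use for (ii).

*Example 2.* Let $H\subseteq\Delta^*$ be context-free, and let $a,b,c,d$ be new letters. Put

$$\Theta=\Delta\cup\{c,d\},\qquad \Sigma=\Theta\cup\{a,b\},\qquad H'=\{\,c^nxd^n\mid n\ge0,\ x\in H\,\}.$$

A *pad* with $m\ge1$ *blocks* is a string $ba^{n_1}\cdots ba^{n_m}$ with all $n_i\ge1$. It is *doubling* if $n_{i+1}\ge2n_i$ for all $i<m$. Define

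$$L_H=\Sigma^*-\{\,yp\mid y\in\Theta^*-H',\ p\text{ is a doubling pad with more than }|y|\text{ blocks}\,\}.$$

This language is the union of four context-free languages:

- the complement of $\Theta^*(ba^+)^+$;
- the set of $yp$, with $y\in\Theta^*$, where the pad $p$ is not doubling;
- the set of $yp$, with $y\in\Theta^*$, where the pad $p$ has at most $|y|$ blocks;
- $H'(ba^+)^+$.

A doubling pad with $m$ blocks has length at least $2^m$. So in deciding whether $w\in L_H$, we need to test $y\in H'$ only when $|y|<\log_2|w|$. Any polynomial-time recognizer for $H'$ therefore gives a linear-time recognizer for $L_H$.

The language is also in uniform $\mathrm{AC}^0$. The format and the doubling condition are first-order, and by (F1) the blocks of a doubling pad can be counted. To express $y\in H'$, use a grammar in Greibach normal form, treating $\varepsilon$ separately. By (F1), we can quantify over the assignment of a production to each position of $y$, and compute the stack heights in the corresponding leftmost derivation. The heights determine which earlier production introduced the nonterminal expanded at each step, so correctness of the derivation is first-order.

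Finally, the quotients of $L_H$ say almost nothing about $H$. If $y\in\Theta^*$ and $uyv\notin L_H$, then $uv$ contains more than $|y|$ occurrences of $b$. Hence *every quotient of $L_H$ contains all but finitely many strings of $\Theta^*$.*

The second example only serves to motivate the construction for (iii).

*Example 3.* Suppose that $H\subseteq\{0,1\}^*$ and its complement are context-free, and consider

$$\{\,z\,a^ib^jc^kd^l\mid(z\in H\text{ and }i=k)\text{ or }(z\notin H\text{ and }j=l)\,\}.$$

Every string $z\,a^nb^nc^nd^n$ is a sentence. The two equalities cross, as in [17], so one expects the shape of a derivation tree to reveal whether $z\in H$. However, so does the query on $z\,abc$, and the language is as hard as $H$. In Section 3.3, we repair this by making each relevant mismatch spell out a computation that decides $z\in H$.

### 3.2 Nonterminals

Let $G=(N,\Sigma,P,S)$ be any grammar for the language $L_H$ of Example 2. Let $\rho\ge2$ bound the lengths of its right-hand sides. We show that $H$ can be read off from any SPP of $G$. The plan is to find derivation trees whose pads can be pumped into doubling pads with arbitrarily many blocks. Such a tree cannot owe its existence to a defect in the pad.

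We need a version for trees of the pumping lemma of Bader and Moura [2].

(P) Suppose that each node of a finite tree has at most $\rho$ children, and that the inner nodes are colored with $\kappa$ colors. Let $e$ leaves be *excluded* and more than $\rho^{\kappa(e+1)}$ leaves be *distinguished*. Then there are inner nodes $\mu,\nu$ of the same color, with $\nu$ below $\mu$, such that the leaves below $\mu$ but not below $\nu$ include a distinguished leaf and no excluded leaf.

To see this, walk down from the root, always choosing a child with the most distinguished leaves. Their number falls to 1, and each step divides it by at most $\rho$. So there are more than $\kappa(e+1)$ inner nodes on the path at which it strictly decreases. Two of these have the same color and the same number of excluded leaves below them.

We first record where $a$'s can be pumped. Let $\bullet$ be a new terminal, called the *marker*. Obtain $G^+$ from $G$ by adding the productions

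$$\begin{aligned}
B&\to\bullet\,B&&\text{if }B\Rightarrow_G^*a^iBa^j\text{ for some }i>0,\ j\ge0,\\
B&\to B\,\bullet&&\text{if }B\Rightarrow_G^*Ba^j\text{ for some }j>0.
\end{aligned}$$

Put $\Xi=\Theta\cup N$ and $Q=(b\,a^*\bullet\{a,\bullet\}^*)^+$. A string in $Q$ has one block for each $b$, and each block contains a marker.

(1) If $S\Rightarrow_{G^+}^*\alpha q$, where $\alpha\in\Xi^*$ and $q\in Q$ has $m$ blocks, then $S\Rightarrow_G^*\alpha p$ for some doubling pad $p$ with $m$ blocks.

Eliminate the markers from left to right. To eliminate one, replace the production that introduced it by $t$ iterations of the corresponding derivation of $G$. The marker turns into at least $t$ copies of $a$, and further $a$'s may be inserted to its right. Nothing to its left changes. When we reach the markers of a block, the preceding block has its final length, so a sufficiently large $t\ge1$ secures the doubling condition.

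(2) For every $y\in H'$ and $m\ge1$, there is a $q\in Q$ with $m$ blocks such that $yq\in L(G^+)$.

Choose $n_1,\dots,n_m$ successively so that

$$n_i>\rho^{|N|(e_i+1)},\qquad\text{where }e_i=|y|+m+n_1+\dots+n_{i-1}.$$

Since $y\in H'$, the string $y\,ba^{n_1}\cdots ba^{n_m}$ has a derivation tree in $G$. Fix one, and color its inner nodes by their labels. For each $i$, apply (P) with the $a$'s of block $i$ distinguished, and with all $b$'s and all letters preceding block $i$ excluded. We obtain a node $\mu_i$ and a derivation $B\Rightarrow_G^*uBv$ starting there. Each of $u,v$ is empty or is a string of $a$'s within a single block of index at least $i$, and one of them meets block $i$.

*Case 1.* $u\ne\varepsilon$. Since $u$ precedes $v$, it lies in block $i$. Insert the production $B\to\bullet B$ just above $\mu_i$.

*Case 2.* $u=\varepsilon$. Then $v$ is nonempty and lies in block $i$. Insert $B\to B\bullet$ just above $\mu_i$.

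In either case block $i$ receives a marker. Making all $m$ insertions proves (2).

Next we record where the number of blocks can be pumped. Let $\eta$ be the homomorphism onto the finite syntactic monoid of the regular language $\Xi^*Q$. All nonempty strings over $\Xi$ have the same image under $\eta$.

From now on, trees of $G^+$ may have nonterminals at their leaves, and a tree without such leaves is *complete*. The *type* of an inner node is the pair $(B,s)$, where $B$ is its label and $s$ is the image of its yield under $\eta$. A node of type $(B,s)$ is *fertile* if there is a derivation $B\Rightarrow_{G^+}^*uBv$ such that

$$uv\in\{a,b,\bullet\}^*,\qquad uv\text{ contains }b,\qquad \eta(u)\,s\,\eta(v)=s.$$

A tree is *good* if its root is labeled $S$, its yield is in $\Xi^*Q$, and it has a fertile node.

(3) Let $(X_B)_{B\in N}$ be an SPP of $G$, and let $\alpha q$ $(\alpha\in\Xi^*,\ q\in Q)$ be the yield of a good tree. If $y\in\Theta^*$ results from $\alpha$ by replacing each occurrence of a nonterminal $B$ by a string in $X_B$, then $y\in H'$.

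At a fertile node, insert $|y|+1$ copies of the derivation $B\Rightarrow_{G^+}^*uBv$. The image of the whole yield under $\eta$ is unchanged, and no symbol of $\Xi$ is added. So the new yield is $\alpha q'$, where $q'\in Q$ has more than $|y|$ blocks. By (1), $S\Rightarrow_G^*\alpha p$ for a doubling pad $p$ with more than $|y|$ blocks. The inclusions defining an SPP give $yp\in X_S\subseteq L_H$, and hence $y\in H'$.

(4) For every $y\in H'$, there is a complete good tree with yield in $yQ$ in which some fertile node lies above a $b$.

Let $\kappa$ be the number of types, and take the tree given by (2) for some $m>\rho^{\kappa(|y|+1)}$. Apply (P) with types as colors, the $b$'s distinguished, and the letters of $y$ excluded. The resulting node $\mu$ is fertile and lies above a $b$.

It remains to separate the string of $H$ from the pad. This is the purpose of $c$ and $d$. For each type that occurs at the root of a complete tree, fix one such tree as its *representative*, choosing one that contains a fertile node whenever possible. Let $\lambda\ge1$ bound the lengths of the yields of the representatives.

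(5) In a complete good tree, a node whose yield contains no $c$ has at most $\lambda$ occurrences of $d$ in its yield.

This is clear for leaves. At an inner node, replace the subtree by the representative of its type. All nodes outside the subtree keep their types, and if the old subtree had a fertile node, so does the new one. The tree thus remains complete and good. By (3), its yield has equally many $c$'s and $d$'s both before and after the replacement. So the number of $d$'s in the old subtree equals the excess of $d$'s over $c$'s in the representative, which is at most $\lambda$.

Now put $n=\rho\lambda+1$, and define

$$F=\{\,(c^i,B,d^j)\mid 1\le i,j\le n,\ B\in N,\text{ some good tree has its yield in }c^{n-i}Bd^{n-j}Q\,\}.$$

Let $(X_B)_{B\in N}$ be an SPP and let $x\in\Delta^*$. If $c^ixd^j\in X_B$ for some $(c^i,B,d^j)\in F$, then (3) gives $c^nxd^n\in H'$, so $x\in H$.

Conversely, let $x\in H$, and take the tree given by (4) for $y=c^nxd^n$. Let $\nu$ be the lowest common ancestor of the last $c$ and the first $d$, and let $B$ be its label. No child of $\nu$ lies above both a $c$ and a $d$. By (5), the yield of $\nu$ has at most $\rho\lambda<n$ occurrences of $d$, so it is of the form $c^ixd^j$. As it contains no marker, the subtree at $\nu$ uses only productions of $G$, and $c^ixd^j\in L_G(B)\subseteq X_B$.

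Cut off this subtree, leaving $\nu$ as a leaf. The fertile node above a $b$ survives, and it keeps its type because $\eta(B)=\eta(c^ixd^j)$. The resulting tree is good, so $(c^i,B,d^j)\in F$. We have proved the following.

**Theorem 4.** *Let $H\subseteq\Delta^*$ be context-free. The context-free language $L_H$ is in uniform $\mathrm{AC}^0$ and is recognizable in linear time. For every context-free grammar $G$ for $L_H$, there is a finite set $F$ of triples $(u,B,v)$ such that every SPP $(X_B)_{B\in N}$ of $G$ satisfies*

$$H=\Delta^*\cap\bigcup_{(u,B,v)\in F}u\backslash X_B/v.$$

Let us apply this to the learners of [10]. Each quotient of $L_H$ agrees on $\Theta^*$ with a cofinite language. Since $\Theta^*$ is closed under substrings, local operations preserve agreement on $\Theta^*$. So each language built from quotients of $L_H$ by local operations agrees on $\Theta^*$ with one built from cofinite languages by the same operations. The triples in $F$ test only strings in $\Theta^*$.

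**Corollary 5.** *Let $\Gamma$ be any set of local operations. If $L_H$ has a grammar with the $\Gamma$-closure property, then $H$ is a finite union of sets $\Delta^*\cap(u\backslash Y/v)$, where each $Y$ is in the $\Gamma$-closure of the cofinite languages. In particular, if the operations in $\Gamma$ preserve regularity and $H$ is not regular, then $L_H$ has no such grammar.*

Thus a learner of this kind can handle $L_H$ only if its operations can essentially define $H$ without the oracle.

### 3.3 Derivation Trees

Theorem 4 does not make it hard to find *one* derivation tree, because a sentence with a short pad can be derived without regard to $H$. For that problem we need a second language, in which a grammar is forced to make a choice. The language will demand two families of equalities. One family will always be redundant, but no grammar can check both, so a derivation tree has to reflect which one is needed.

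Let $Z$ be as in (F4), and let $f$ be its characteristic function. By (F3) and (F4), there are projections $\pi_n$ such that

$$\pi_n(z)\in Z\iff f(z)=0\qquad(z\in\{0,1\}^n).$$

Since $Z\in\mathrm P$, the function $f$ is computed by a logspace-uniform family of circuits of fan-in two. Let $\gamma(z)\in\{0,1\}^m$, where $m=m(n)$, consist of a 1 followed by the values of all gates on input $z$. For $\beta\in\{0,1\}$ and $y\in\{0,1\}^m$, consider the condition

$$W_\beta(z,y):\qquad y=0^m,\quad\text{or}\quad y=\gamma(z)\text{ and }f(z)=\beta.$$

This is a conjunction of constraints on at most four bits each. If the first bit of $y$ is 0, every other bit must be 0. If it is 1, every gate must have the right value given its arguments, and the output gate must have value $\beta$.

Put $k=8n$, and form a grid of *cells* $(i,j)$ with rows $0\le i\le k$ and columns $1\le j\le k$. For $1\le i,j\le k$, an *edge* $e=ij$ joins the cells $(i-1,j)$ and $(i,j)$. Its *parity* is $i\bmod2$. Give each edge two strings $u_e,v_e\in\{0,1\}^m$, one for each of its ends, and write the cell $(i,j)$ as

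$$[\,v_{ij}^R\,\#\,u_{i+1,j}\,].$$

Here $R$ denotes reversal, and $v_{0j}=u_{k+1,j}=\varepsilon$. Let $r_i$ list the cells of row $i$, in order of increasing $j$ if $i$ is even and decreasing $j$ if $i$ is odd. An *array of order $n$* is a string

$$z\,;x\,;r_0\,;r_1\,;\cdots;r_k\qquad(z\in\{0,1\}^n,\ x\in\{0,1\}^{\ell(n)}).$$

It is *admissible* if $x=\pi_n(z)$ and every edge $e$, of parity $\beta$, satisfies $W_\beta(z,u_e\oplus v_e)$. It is *matched* if $u_e=v_e$ for every edge $e$.

(6) There is a context-free language $K$ that contains an admissible array if and only if the array is matched.

In an admissible array, $u_e=v_e$ holds automatically on the edges of parity $1-f(z)$. A pushdown automaton guesses $\beta=f(z)$, and verifies the guess by checking $z\in Z$ if $\beta=1$ and $x\in Z$ if $\beta=0$. Then, for each $i\ge1$ of parity $\beta$, it pushes the $u$-parts of $r_{i-1}$ and pops them against the $v^R$-parts of $r_i$. These pairs of rows are disjoint, and the two rows in a pair run in opposite directions. So this checks exactly the edges of parity $\beta$.

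We now annotate arrays so that every failure to be an admissible array can be detected by a pushdown automaton.¹ Number the bits of an array $1,2,\dots$. Being admissible and being matched are both conjunctions of constraints on at most eight bits. They are therefore described by lists $\Phi_n$ and $\Psi_n$, respectively, of forbidden *patterns*

$$(i_1,\beta_1)\cdots(i_t,\beta_t),\qquad i_1<\dots<i_t,\quad t\le8.$$

Such a pattern *occurs* if bit $i_s$ equals $\beta_s$ for every $s$. Both lists can be printed in space $O(\log n)$.

> ¹ This step adapts Hartmanis's observation [9] that the invalid computations of a Turing machine form a context-free language.

The *form of order $n$* is obtained from an array of order $n$ as follows. Replace the $i$th bit by the *record* $\langle\mathrm{bin}(i)\,\square\rangle$. Then, for each pattern in $\Phi_n$ or $\Psi_n$, append an *entry* consisting of a letter $\phi$ or $\psi$, respectively, followed by the reversal of

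$$\langle\mathrm{bin}(i_1)\,\beta_1\rangle\cdots\langle\mathrm{bin}(i_t)\,\beta_t\rangle.$$

All digits in indices and entries are taken from a separate copy of $\{0,1\}$.

Fix a deterministic multitape Turing machine that starts with $n\ge2$ in binary, prints the form of order $n$ using space $O(\log n)$, and halts. By preparing each record or reversed record on a tape first, it can print its letters in consecutive steps. Write configurations over a separate alphabet, with a track for each tape, marked head positions, and the state in the first letter. A *template* is a string

$$C_0\,o_1\,C_1\,o_2\cdots o_T\,C_T,$$

where $C_0,\dots,C_T$ are the configurations of a complete run, all written with the same length, and $o_t$ is the letter printed in step $t$, or a dummy letter if none is printed. An *instance* results from a template by replacing each $\square$ by 0 or 1. A homomorphism $g$ that erases all the annotation maps each instance to its array. Over the alphabet of all the letters just introduced, define

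$$L_{\mathrm{grid}}=\{\,w\mid\text{if }w\text{ is an instance and }g(w)\text{ is admissible, then }g(w)\text{ is matched}\,\}.$$

(7) $L_{\mathrm{grid}}$ is context-free, belongs to uniform $\mathrm{AC}^0$, and is recognizable in linear time.

An instance consists of well-formed configurations separated by single letters, where the first configuration is initial and exactly the last is halting. This format is regular and first-order definable. A string in this format fails to be an instance just when it has consecutive configurations $C\,o\,C'$ such that $|C|\ne|C'|$, or $o$ is wrong (reading 0 and 1 as $\square$), or the $j$th letter of $C'$ is wrong for some $j$. The correct $j$th letter depends only on the state, the scanned symbols, and letters $j-1,j,j+1$ of $C$. A pushdown automaton can guess and verify such an error, using its stack as a counter. The errors are also first-order definable with addition, and can be found in linear time.

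On an instance, a pushdown automaton can verify that a pattern of $\Phi_n$ occurs. Ignoring configurations and dummy letters, it pushes some of the filled records and pops them against one entire $\phi$-entry, identifying the two copies of $\{0,1\}$. Let $K'$ be the language it accepts. By (6), $L_{\mathrm{grid}}$ is the union of the set of non-instances, $K'$, and $g^{-1}(K)$. So it is context-free.

A pattern occurs in an instance if and only if each reversed record in its entry is the mirror image of some filled record. The letters of all records and reversed records are spaced $|C_0|+1$ apart, so this is first-order with addition. It can also be tested for all entries in linear time, by storing the bits of the array and looking up the indices in each entry. Applying these tests to the $\phi$-entries and the $\psi$-entries decides whether the array is admissible and whether it is matched. This proves (7).

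Now let $G$ be any multiple context-free grammar for $L_{\mathrm{grid}}$. We take such grammars to be non-deleting. Thus a nonterminal derives tuples of at most $\delta$ strings, for a constant $\delta$. A production forms its tuple by concatenating terminals and the components of its children, using each component exactly once. Context-free grammars are the case $\delta=1$. Let $\rho$ bound the number of children and the number of terminal occurrences in a production.

In a derivation tree of $w$, the components derived at a node occupy disjoint intervals of $w$. The *placement* of the node consists of its nonterminal and this tuple of intervals, and its *span* is the set of positions they cover. Exchanging subtrees gives the following.

(8) Suppose that $|w|=|w'|$, and that derivation trees of $w$ and $w'$ have nodes with the same placement, with span $Y$. Then the string that agrees with $w'$ on $Y$ and with $w$ elsewhere is in $L(G)$.

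For each $n$, fix a template of order $n$ with configurations of length $O(\log n)$. Its length is polynomial in $n$. Let $U_n$ be the vector space over $\mathbb F_2$ of all families $\mathbf u=(u_e)_e$ with $u_e\in\{0,1\}^m$. For $z\in\{0,1\}^n$ and $\mathbf u\in U_n$, let $w(z,\mathbf u)$ be the instance of this template with $x=\pi_n(z)$ and $v_e=u_e$ for all $e$. Its array is matched, so it is a sentence.

Each cell and each row occupies an interval of the template. Relative to a span $Y$, call that interval *inside* if it is contained in $Y$, *outside* if it is disjoint from $Y$, and *split* otherwise. As $Y$ is a union of at most $\delta$ intervals, at most $2\delta$ cells and at most $2\delta$ rows are split. We say that $Y$ *cuts* an edge if one of its cells is inside and the other is outside.

(9) If $n$ is large enough, every derivation tree of every $w(z,\mathbf u)$ has a node whose span cuts at least $4n$ edges.

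Select one position in each of the $k+1$ rows. Take a lowest node whose span contains more than $2\delta$ selected positions. It contains at most $(2\delta+1)\rho$ of them, so for large $n$ it also misses more than $2\delta$ of them. Hence some row is inside and some row is outside. At least $k-2\delta\ge4n$ columns have no split cell. Each of these has an inside cell and an outside cell, and so contains a cut edge.

We next show that, for most $\mathbf u$, few of the cut edges can have parity $f(z)$.² Fix $z$ and a placement whose span cuts at least $2n$ edges of parity $f(z)$. Let $E$ be the set of these edges, and let

$$V=\{\,\mathbf u\in U_n\mid u_e\in\{0^m,\gamma(z)\}\text{ for }e\in E,\text{ and }u_e=0^m\text{ for }e\notin E\,\}.$$

Since $\gamma(z)\ne0^m$, this is a subspace of dimension at least $2n$. Call $\mathbf u$ *bad* if the placement occurs in some derivation tree of $w(z,\mathbf u)$.

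> ² The counting is in the spirit of the interchange lemma [16] and of fooling set arguments in communication complexity.

Suppose that $\mathbf u\ne\mathbf u'$ are both bad and that $\mathbf u\oplus\mathbf u'\in V$. Apply (8) to $w(z,\mathbf u)$ and $w(z,\mathbf u')$. The result is a sentence, and it is an instance with the same $z$ and $x$. On an edge where $\mathbf u$ and $\mathbf u'$ agree, its two strings are equal. An edge where they differ lies in $E$, so one of its strings comes from $\mathbf u$ and the other from $\mathbf u'$, and their sum is $\gamma(z)$. Such an edge has parity $f(z)$, and $W_{f(z)}(z,\gamma(z))$ holds. The array is therefore admissible but not matched, a contradiction.

So each coset of $V$ has at most one bad element, and at most a fraction $2^{-2n}$ of $U_n$ is bad. There are $2^n$ choices of $z$ and polynomially many placements. Hence for all but a fraction $n^{O(1)}2^{-n}$ of the $\mathbf u\in U_n$, there is no $z$ for which a derivation tree of $w(z,\mathbf u)$ has a span cutting at least $2n$ edges of parity $f(z)$.

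Take such a $\mathbf u$. If $f(z)=0$, no span cuts $2n$ even edges. If $f(z)=1$, the span given by (9) cuts fewer than $2n$ odd edges, and hence at least $2n$ even ones.

**Theorem 6.** *Let $G$ be a multiple context-free grammar for $L_{\mathrm{grid}}$, and let $n$ be sufficiently large. For all but a fraction $n^{O(1)}2^{-n}$ of the $\mathbf u\in U_n$, the following holds for every $z\in\{0,1\}^n$ and every derivation tree of $w(z,\mathbf u)$:*

$$z\in Z\iff\text{the span of some node cuts at least }2n\text{ even edges}.$$

By a *parser* for $G$ we mean any function that maps each sentence to the set of spans in one of its derivation trees. The output has one bit for each union of at most $\delta$ intervals. The parser need not report labels, and it may behave arbitrarily on non-sentences.

Fix a suitable $\mathbf u$ for each large $n$. Each letter of $w(z,\mathbf u)$ is then a constant, a bit of $z$, or a negated bit of $z$. By Theorem 6, $f(z)$ is the disjunction of a fixed set of output bits of the parser on this string. By (F4), every parser for $G$ is LOGCFL-hard under nonuniform $\mathrm{AC}^0$ reductions. The only advice needed is $\mathbf u$, and a random choice works with high probability.

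To obtain a single language, let $L$ be the union of $L_{H_0}$ and $L_{\mathrm{grid}}$, written over disjoint alphabets. Both parts contain $\varepsilon$. In a grammar for $L$, deleting the productions that mention letters of one part leaves a grammar for the other part, with the same derivation trees for its sentences. An SPP restricted to the alphabet of that part is an SPP of the smaller grammar. Combining (F2), Theorem 4, (7), and Theorem 6 gives our main result.

**Theorem 7.** *There is a context-free language $L$, in uniform $\mathrm{AC}^0$ and recognizable in linear time, with the following properties.*

1. *For every context-free grammar $G$ for $L$, there is a finite set $F$ of triples $(u,B,v)$ such that, for every context-free language $K$, some homomorphism $h$ satisfies*
$$K-\{\varepsilon\}=\bigcup_{(u,B,v)\in F}h^{-1}(u\backslash X_B/v)$$
*for every SPP $(X_B)_{B\in N}$ of $G$.*
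2. *Every parser for every context-free or multiple context-free grammar for $L$ is LOGCFL-hard under nonuniform $\mathrm{AC}^0$ reductions.*

So all of (a), (b), and (c) fail for $L$, whichever grammar is chosen. For every prime $p$, some regular language has no constant-depth, polynomial-size circuits even with gates that count modulo $p$ [19]. Hence, unconditionally, no parser for a grammar of $L$ has such circuits, and every SPP has a component without them. A logspace parser would put LOGCFL in nonuniform logspace. For context-free grammars this hardness is the most one can expect, since derivation trees can be found in logspace with a LOGCFL oracle [7].

The first part of the theorem also preserves running time. If the components of some SPP are recognizable in time $O(n^\theta)$, where $\theta\ge1$, then so is every context-free language. By [1], a value of $\theta$ below the exponent of matrix multiplication would refute the $k$-clique hypothesis.

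The first part applies to operations that are not local as well. Let $\mathcal C$ be a class of languages that contains uniform $\mathrm{AC}^0$ and is closed under finite unions, quotients by strings, inverse homomorphisms, and the operations in $\Gamma$. If $L$ has a grammar with the $\Gamma$-closure property, then $\mathcal C$ contains every context-free language.

We end with the limits of these results. They restrict learners that represent nonterminals by reductions to the target, and say nothing against learners built on other principles. The reduction in Theorem 6 uses randomness or advice, and it lengthens its input polynomially. We do not know whether it can be made deterministic and uniform, or whether a standard hypothesis gives a superlinear time bound for finding a single tree. Finally, both constructions rely on overlapping unions, and it remains open whether Theorem 7 has an analogue for an unambiguous language.
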